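# Beating the Prophet Barrier in Two-Sided Markets via Resale

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers arrive online in a two-sided market and every item is traded at most once, no mechanism can guarantee more than half of the optimal social welfare. We ask what happens if a buyer may resell her item to a later arrival, voluntarily and without any subsidy. Throughout, values are independent and bounded, and the arrival order is arbitrary but fixed in advance.

For double auctions with identical items, we give a strongly budget-balanced $(1-1/e)$-competitive mechanism. Truth-telling is an equilibrium for agents who know the order and the distributions and who speculate on resale. For additive valuations, one resale per item already gives $0.52$, and a bounded number gives slightly more than $1-1/e$. For arbitrary matroid double auctions we obtain $1-1/e$ if agents are myopic. With dominant strategies, the barrier of $1/2$ remains.

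For a single item, no designer is needed. If each arriving buyer makes a take-it-or-leave-it offer to the current holder and rejected offers stay private, every equilibrium obtains a $1-1/e$ fraction of the optimal welfare. This bound is tight.

## 1 Introduction

In a two-sided market, items start out with sellers who have private values for them. A mechanism should move the items to buyers who value them more. It may neither force a trade nor subsidize one. Full efficiency is then impossible even with one seller and one buyer [MS83], so the goal is to approximate the optimal social welfare.

Braun and Kesselheim [BK21] study this problem when buyers arrive online. By treating sellers as early buyers in a prophet inequality, they obtain $1/2$-competitive mechanisms for matroid double auctions and for two classes of combinatorial double auctions. They also observe that $1/2$ is optimal. Take one seller of value zero, a first buyer of value $1$, and a second buyer whose value is $1/\varepsilon$ with probability $\varepsilon$ and zero otherwise. The optimum is $2-\varepsilon$, while an online mechanism obtains at most $1$.

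This argument uses a clause in the definition of direct-trade budget balance [CGK+20]: every item is traded at most once. In a two-sided market that clause is not a given. Once the first buyer has the item, she is an owner with a private value, which is the kind of agent such a market is built to deal with. She could sell to the second buyer. So we read the correspondence of [BK21] in the other direction and treat early buyers as sellers.

> *Does voluntary, unsubsidized resale beat the prophet barrier of $1/2$?*

There are two reasons for doubt. Every resale is a bilateral trade under private information, so it loses welfare, and there can be as many resales as buyers. In addition, agents who foresee resale may buy above their value and refuse offers above their value. Such speculation can destroy welfare guarantees [BILL23]. We show that the answer is nevertheless yes.

### 1.1 Resale via Bilateral Trade

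Consider one item, and suppose for now that agents ignore the future. For bilateral trade, Blumrosen and Dobzinski [BD21] construct a random price $\theta$ from the distribution of the seller's value $h$. For every level $z$, the event that $h\le z$ but not $h\le\theta\le z$ has probability at most $1/e$.

Let $H_t$ be the value of the holder after buyer $t$ has come. In round $t$, use this price with $h=H_{t-1}$. Fix $z$ and condition on $t$ being the *last* buyer with value above $z$. This says nothing about earlier rounds, so $H_t>z$ with probability at least $1-1/e$. The holder's value never decreases. Hence
$$\Pr[H_n>z]\ \ge\ (1-1/e)\,\Pr[\max\nolimits_i v_i>z].$$
The loss of bilateral trade is paid only once, however often the item changes hands. The rest of the paper extends this observation to many items and to agents who speculate.

### 1.2 Our Results

In all our mechanisms, a buyer's payment goes in full to the agent she buys from, and a holder can always refuse to sell. We call an agent *myopic* if she acts as if the current round were the last. She is *forward-looking* if she maximizes her expected utility over the whole process.

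| Setting | Incentives | With resale | Best possible without | Theorem |
|---|---|---|---|---|
| Matroid double auctions | myopic | $\ge 1-1/e$ | $1/2$ | 1 |
| Identical items | forward-looking | $\ge 1-1/e$ | $1/2$ | 2 |
| One item | dominant strategies | $\le 1/2$ | $1/2$ | 3 |
| Additive, one resale per item | forward-looking | $\ge 0.52$ | $1/2$ | 4 |
| Additive, $O(1)$ resales per item | forward-looking | $\ge 0.6325$ | $1/2$ | 4 |
| One item, buyers make private offers | worst equilibrium | $=1-1/e$ | $1/2$ | 5 |

*Table 1: Worst-case fractions of the optimal welfare. The bounds without resale are from [BK21]. Note that $1-1/e=0.6321\ldots$*

Theorem 5 concerns a market without any mechanism. Its worst equilibrium has a better guarantee than the best online algorithm without resale, even if that algorithm is told the value of each arriving agent. The theorem holds whether past transactions and their prices are public or hidden. It fails if rejected offers are published.

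Our incentive guarantees are weaker than the dominant strategies of [BK21], and Theorem 3 shows that some weakening is necessary. We do not handle adaptively chosen arrival orders, or forward-looking agents under general matroids.

### 1.3 Our Techniques

For many items, we charge the loss at each level $z$ to the basis that the greedy algorithm finds when it scans the buyers above $z$ *backwards in time*. Membership in this basis depends only on the present and the future. Failure of a round's price depends only on the past and on the price itself. The two are therefore independent.

To handle speculation, we arrange that the holder and the arriving buyer would face the same future offers. One price then makes both of them indifferent at the same threshold value. Speculation raises prices but leaves the allocation unchanged.

Without a mechanism this symmetry can fail, and the item can even move to an agent of lower value. There we track the holder's continuation payoff instead of her value. We show that, in the increasing convex order, each round does at least as well as taking the maximum with $1-1/e$ times the new buyer's value.

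### 1.4 Paper Organization

Section 2 gives the model. Section 3 treats matroids and myopic agents. Section 4 treats forward-looking agents and states the bound for dominant strategies. Section 5 bounds the number of resales, and Section 6 analyzes the market without a mechanism. Section 7 lists open problems. The appendices contain the deferred proofs.

### 1.5 Related Work

Two results for a single trade are closest to ours. One is the random quantile price of [BD21]. The other is due to Dobzinski and Shaulker [DS24], who show that letting the buyer make the offer gives exactly $1-1/e$, even for correlated values. For independent values, Theorem 5 extends this to any number of successive, forward-looking buyers. For a single trade, fixed prices can beat $1-1/e$ [KPV22, CW23, LRW23], and their optimal ratio is $0.73802\ldots$ [JGC26, LSD+26].

Without resale, $1/2$ is the optimal prophet inequality for one item [SC84] and for matroids [KW12]. Better ratios are possible if several values may be selected [ASC00]. In buyback models [BHK09, CFMP09], an allocation can be revoked for a prescribed fee, and Ekbatani, Niazadeh, Nuti and Vondrák [ENNV24] find the optimal prophet inequality for every linear fee. There the displaced agent has no veto, whereas here she must agree. Trading prophets [CCD+23] concern the profit of one trader who buys and sells repeatedly.

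Babaioff, Immorlica, Li and Lucier [BILL23] show that an aftermarket can hurt an auction, and that the guarantees of smooth auctions and balanced prices survive it. We use resale to improve the guarantee. Chains of resale have also been studied in economics, for example in [GOZ19, CGR21], with a focus on when trade becomes efficient. We know of no earlier worst-case bound above $1/2$ for online markets with voluntary resale.

## 2 Preliminaries

There is a set $S$ of sellers and a set $B=\{1,\dots,n\}$ of buyers. Buyer $t$ arrives in round $t$. Values are non-negative, bounded and independent across agents. The order and the distributions are public, and utilities are quasi-linear. As with tickets for an event, an item gives value only to its final holder.

In a *matroid double auction*, each of $k$ sellers holds one of $k$ identical items, and agent $i$ has value $v_i$ for holding an item. The buyers who hold items must be independent in a given matroid on $B$, which we assume has no loops. Following [BK21], we extend it to a matroid $\mathcal M$ on $B\cup S$. A set is independent in $\mathcal M$ if it has at most $k$ elements and its buyers are independent. The set $S$ is a basis of $\mathcal M$. We write $\mathrm{OPT}$ for the maximum value of an independent set, and $\mathrm{OPT}_B\le \mathrm{OPT}$ for the maximum over independent sets of buyers.

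Let $A_t$ be the set of holders after round $t$, with $A_0=S$. In round $t$, buyer $t$ may buy from one holder in
$$C_t=\{j\in A_{t-1}: A_{t-1}-j+t\text{ is independent in }\mathcal M\}.$$
The set $C_t+t$ is the unique circuit in $A_{t-1}+t$. Agents without an item leave at the end of the round. The welfare is $v(A_n)=\sum_{i\in A_n}v_i$. A mechanism is *$\gamma$-competitive* if $\mathbf E[v(A_n)]\ge\gamma\,\mathbf E[\mathrm{OPT}]$ under truthful reports.

In an *additive double auction*, items are heterogeneous and all valuations are additive. A seller may hold several items, and an arriving buyer may trade with several holders. One agent's values for different items may be correlated.

### Mechanisms and their properties

In every round, the holders and the arriving buyer report their values. A holder may change her report between rounds. We use the following properties.

- **Direct-trade strong budget balance (DSBB).** Money moves only in bilateral trades, and the holder receives exactly what the buyer pays. We drop the clause that an item is traded only once.
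- **Individual rationality (IR).** A holder can always keep her item, and a truthful holder never sells below her value. A truthful buyer has non-negative expected utility when she buys.
- **Myopic incentive compatibility (MIC).** In each round, viewed as the last one, truth-telling is a dominant strategy.
- **Sequential incentive compatibility (SIC).** Fix any history and any values of the agents present. If the others are truthful from now on, then being truthful from now on maximizes an agent's expected utility. The expectation is only over later buyers and later coin flips.

SIC is the periodic ex-post incentive compatibility of Bergemann and Välimäki [BV10]. We do not consider computational questions.

## 3 Matroid Double Auctions with Resale and Myopic Agents

### The Mechanism

Each round uses a random threshold $\theta_t$, defined below.

> **Mechanism 1, round $t$.**
> 1. Let $j$ be the holder in $C_t$ with the lowest report, breaking ties in a fixed way.
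> 2. Let $p$ be the minimum of $\theta_t$ and the reports in $C_t-j$.
> 3. If $j$ reports at most $p$ and buyer $t$ reports at least $p$, they trade at price $p$.

Capping the price at the next holder's report is borrowed from [SHA16].

### The Pricing

Let $h$ be a bounded random variable with distribution function $F$. Draw $q$ independently with density $1/q$ on $[1/e,1]$. The *random quantile* of $h$ is $\theta=\min\{z:F(z)\ge q\}$.

**Lemma 1** (after [BD21]). *For every $z$, the event that $h\le z$ but not $h\le\theta\le z$ has probability at most $1/e$.*

*Proof.* This is clear if $F(z)\le 1/e$. Otherwise, note that $\theta\le z$ if and only if $q\le F(z)$, and that $\Pr[h\le\theta\mid q]\ge q$. Therefore
$$\Pr[h\le\theta\le z]\ge\int_{1/e}^{F(z)}q\cdot\frac{dq}{q}=F(z)-\frac1e.\qquad\square$$

Let $h_t=\min_{j\in C_t}v_j$. We take $\theta_t$ to be a fresh random quantile of $h_t$. Here we use the *unconditional* distribution of $h_t$ under truthful play, which defines the thresholds recursively. They are independent of each other and of all values and reports. To choose $\theta_t$, the mechanism needs nothing about later buyers, and not even the distribution of buyer $t$.

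### Properties of Our Mechanism

**Theorem 1.** *For every matroid double auction, Mechanism 1 is DSBB, IR and MIC, and under truthful reports*
$$\mathbf E[v(A_n)]\ \ge\ \mathbf E[\mathrm{OPT}]-\tfrac1e\,\mathbf E[\mathrm{OPT}_B]\ \ge\ \left(1-\tfrac1e\right)\mathbf E[\mathrm{OPT}].$$

We split the proof into two lemmas.

**Lemma 2.** *Mechanism 1 is DSBB, IR and MIC.*

*Proof.* DSBB holds by construction. The buyer faces a price that does not depend on her report. For a holder $j\in C_t$, let $p_j$ be the minimum of $\theta_t$ and the other reports in $C_t$. She can sell only at $p_j$, and only if the buyer reports at least $p_j$. In that case she sells when she reports less than $p_j$ and keeps the item when she reports more. So every agent faces at most a take-it-or-leave-it offer that she cannot influence. $\square$

**Lemma 3.** *Mechanism 1 satisfies the welfare bound of Theorem 1.*

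*Proof.* Fix $z\ge0$ and call an agent *high* if her value exceeds $z$. Let $A_t^z$ be the set of high holders after round $t$. Let $L_t$ be the set of high buyers among $t+1,\dots,n$. With $r$ the rank function of $\mathcal M$, put
$$\Phi_t=r(A_t^z\cup L_t).$$
Let $\mathcal E_t$ be the event that $h_t\le z$ but not $h_t\le\theta_t\le z$. We claim that
$$\Phi_{t-1}-\Phi_t\ \le\ \mathbf 1_{\mathcal E_t}\cdot\big(r(L_{t-1})-r(L_t)\big).\tag{1}$$

If buyer $t$ is not high, she can only replace a holder who is not high, so $\Phi_t=\Phi_{t-1}$. Suppose she is high. Then $\Phi_{t-1}=r(A_{t-1}^z\cup L_t\cup\{t\})$, and there are three cases.

*Case 1: she buys from a holder $j$.* If $j$ is not high, then $A_t^z=A_{t-1}^z+t$. If $j$ is high, then all of $C_t$ is high, since $j$ has the lowest value there. So $j$ is spanned by $C_t-j+t\subseteq A_t^z$. In both cases $\Phi_t=\Phi_{t-1}$.

*Case 2: there is no trade and $h_t>z$.* Then $t$ is spanned by $C_t\subseteq A_t^z$, so $\Phi_t=\Phi_{t-1}$.

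*Case 3: there is no trade and $h_t\le z$.* Then $\mathcal E_t$ holds, because $h_t\le\theta_t\le z<v_t$ would cause a trade. By submodularity,
$$\Phi_{t-1}-\Phi_t=r(A_t^z\cup L_t\cup\{t\})-r(A_t^z\cup L_t)\le r(L_t+t)-r(L_t).$$

This proves (1). The event $\mathcal E_t$ is determined by $\theta_1,\dots,\theta_t$ and the values of the agents before $t$. The second factor in (1) is determined by $v_t,\dots,v_n$. The two factors are thus independent. Applying Lemma 1 and summing over $t$ gives
$$\mathbf E[\Phi_0]-\mathbf E[\Phi_n]\le\tfrac1e\,\mathbf E[r(L_0)].$$

Now integrate over $z$. By optimality of the greedy algorithm, $\int_0^\infty\Phi_0\,dz=\mathrm{OPT}$ and $\int_0^\infty r(L_0)\,dz=\mathrm{OPT}_B$. Finally, $\Phi_n=|A_n^z|$ integrates to $v(A_n)$. $\square$

The proof uses only that $S$ is a basis of $\mathcal M$. It therefore also covers matroid constraints that bind the sellers who keep their items.

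## 4 Double Auctions with Resale and Forward-Looking Agents

We now consider $k$ identical items with no further constraint, so $C_t=A_{t-1}$. Number the items $1,\dots,k$.

### The Mechanism

> **Mechanism 2, round $t$.**
> 1. Announce $\theta_t$. The buyer is *willing* if she reports at least $\theta_t$. A holder is *willing* if she reports at most $\theta_t$.
> 2. If the buyer and some holder are willing, let $\ell$ be the lowest-numbered item with a willing holder.
> 3. Item $\ell$ is sold at price $U_{t,\ell}(\theta_t;y)$, where $y$ lists the current reports for items $1,\dots,\ell-1$.

The threshold $\theta_t$ is again a fresh random quantile of $h_t=\min_{j\in A_{t-1}}v_j$, now under truthful play in Mechanism 2.

### The Pricing

A buyer *reaches* item $\ell$ if she is willing and the holders of items $1,\dots,\ell-1$ are not. Because of the fixed priority, the holders of these items evolve without regard to items $\ell,\dots,k$. So the rounds in which item $\ell$ is reached do not depend on who holds it or on what she reports.

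Suppose that after round $t$ the holders of items $1,\dots,\ell-1$ have values $y$, and that they and all later buyers are truthful. Let $D_{t,\ell}(y)$ be the largest threshold among the later rounds in which item $\ell$ is reached, or $0$ if there is none. Define
$$U_{t,\ell}(v;y)=\mathbf E\big[\max\{v,\,D_{t,\ell}(y)\}\big].$$
This function is non-decreasing in $v$ and at least $v$.

The price is the threshold plus the value of the resale option to an agent at the threshold. Such a premium appears in [HK78]. Fixing thresholds first and then finding prices that support them is also the approach of [EEF17] in another setting.

### Properties of Our Mechanism

**Theorem 2.** *For double auctions with identical items and no further constraint, Mechanism 2 is DSBB, IR and SIC. Under truthful reports,*
$$\mathbf E[v(A_n)]\ge\mathbf E[\mathrm{OPT}]-\tfrac1e\,\mathbf E[\mathrm{OPT}_B].$$
*In particular, it is $(1-1/e)$-competitive.*

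**Lemma 4.** *Mechanism 2 is DSBB, IR and SIC for any thresholds $\theta_t\in[0,\infty]$ that are independent of each other and of the values and reports.*

*Proof.* DSBB holds by construction. Consider the holder of item $\ell$, with value $v$, and let all others be truthful. We show by backward induction that her optimal expected payoff after round $t$ is $U_{t,\ell}(v;y)$, and that truth-telling attains it. Earlier payments are sunk and not counted. For $t=n$ the payoff is $v=U_{n,\ell}(v;y)$.

Assume the claim for $t$. Enter round $t$ with values $y$ on the lower-numbered items, and fix $\theta_t$ and $v_t$. These determine the values $y'$ on those items after the round.

If the buyer does not reach item $\ell$, the holder's payoff is $U_{t,\ell}(v;y')$, whatever she reports. Otherwise $y'=y$, and her report chooses between selling for $U_{t,\ell}(\theta_t;y)$ and continuing with $U_{t,\ell}(v;y)$. By monotonicity, selling exactly when $v\le\theta_t$ is optimal, and it yields $U_{t,\ell}(\max\{v,\theta_t\};y)$.

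In both cases her optimal payoff is the expectation of
$$\max\big\{v,\ \theta_t\text{ if }\ell\text{ is reached},\ D_{t,\ell}(y')\big\}=\max\{v,D_{t-1,\ell}(y)\}.$$
Averaging over $\theta_t$ and $v_t$ completes the induction.

Now consider buyer $t$. If no holder is willing, her report is irrelevant. Otherwise being willing gives her $U_{t,\ell}(v_t;y)-U_{t,\ell}(\theta_t;y)$, where $\ell$ and $y$ do not depend on her report. This is non-negative if $v_t\ge\theta_t$ and non-positive otherwise. So truth-telling is optimal and has non-negative expected utility.

Finally, a holder can keep her item by reporting high, and a truthful holder who sells receives at least $\theta_t\ge v$. $\square$

A buyer may pay more than her value and then fail to resell. This is why IR for buyers is stated in expectation.

**Lemma 5.** *Mechanism 2 satisfies the welfare bound of Theorem 2.*

*Proof.* It suffices to verify (1), as the rest of the proof of Lemma 3 is unchanged. Now $\Phi_t=\min\{k,|A_t^z|+|L_t|\}$. If buyer $t$ is not high, nothing changes. Let her be high.

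If $h_t>z$, all holders are high before and after the round, so $\Phi_t=k$. If $h_t\le\theta_t\le z$, she replaces a holder who is not high, so $\Phi_t=\Phi_{t-1}$. Otherwise $\mathcal E_t$ holds. Then $\Phi$ drops by at most one, and it can drop only if $|L_t|<k$. In that case $r(L_{t-1})-r(L_t)=1$. $\square$

### Upper Bound for Dominant Strategies

SIC averages over later buyers. If truth-telling must be optimal for every report of later buyers, the barrier returns.

**Theorem 3.** *Consider a possibly randomized online mechanism with resale for one item, in which each agent reports once, on arrival. Suppose that:*

1. *money moves only in trades, and the buyer pays at least what the holder receives;*
2. *no holder sells for less than her report;*
3. *for all reports of the others, truth-telling maximizes each buyer's expected utility and makes it non-negative.*

*Then its worst-case competitive ratio is at most $1/2$, even with two buyers.*

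The reason is that profit from resale would attract a buyer of value zero. The proof is in Appendix A.

## 5 Additive Double Auctions with Few Resales

### The Mechanism

We run Mechanism 2 with $k=1$ separately for every item, with new thresholds. Each run uses only the reports for its own item. Utilities and the optimal welfare are sums over items, so it suffices to analyze one item.

Call its seller agent $0$. Let $V=\max_{0\le i\le n}v_i$, and let $H_t$ be the holder's value after round $t$. We may assume that the distributions have no atoms. Otherwise, give every agent an independent uniform label and compare pairs of value and label lexicographically. This only breaks ties for agents who are indifferent in the proof of Lemma 4.

### The Pricing

Fix $K\ge2$ and numbers $1>m_1>\dots>m_K>0$. Choose $z_1>\dots>z_K$ with $\Pr[V\le z_l]=m_l$, and put $c=(1-1/K)^K$. In round $t$, let
$$a_l=\Pr[H_{t-1}\le z_l],\qquad \bar a_l=\max\{a_l,\,c\,a_1\},\qquad \bar a_{K+1}=c\,a_1.$$
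Set $\theta_t=z_l$ with probability $1-\bar a_{l+1}/\bar a_l$. The $K$ ratios $\bar a_{l+1}/\bar a_l$ have product $c$. By the AM–GM inequality, these probabilities sum to at most $K(1-c^{1/K})=1$. With the remaining probability set $\theta_t=\infty$, which skips the round.

### Properties of Our Mechanism

**Theorem 4.** *For additive double auctions there are DSBB, IR and SIC mechanisms that, under truthful reports,*

1. *are $0.52$-competitive and almost surely resell each item at most once;*
2. *are $0.6325$-competitive and almost surely trade each item at most $231$ times.*

The incentive properties follow from Lemma 4. A trade at threshold $z_l$ moves the holder's value across $z_l$, so there are almost surely at most $K$ trades. The ratios are proved in Appendix B.

We have not optimized the constants. They show that one resale suffices to beat $1/2$, and that $1-1/e$ is not the limit for threshold mechanisms.

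## 6 Resale without a Mechanism

### The Market

There is one item, held initially by agent $0$. Values and offers lie in $[0,\bar v]$. In round $t$, buyer $t$ offers a price to the holder, who accepts or rejects it.

A public *record* $\rho_t$ describes what is known about past trades, starting from a fixed $\rho_0$. After a trade at price $p$, it becomes $\rho_t=g_t(\rho_{t-1},p)$, where $g_t$ is an arbitrary measurable function. After a rejection, $\rho_t=\rho_{t-1}$. Buyer $t$ sees only $v_t$ and $\rho_{t-1}$. The record may thus show nothing, or the holder's identity, or all transactions with their prices. It does not show rejected offers.

### The Equilibria

Fix the buyers' possibly randomized offer strategies. Let $P_t(\rho)$ be the random offer of buyer $t$ at record $\rho$. The record does not change while a holder keeps rejecting, so she faces an optimal stopping problem. Her optimal payoff after round $t$ is given by
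$$U_n(v,\rho)=v,\qquad U_{t-1}(v,\rho)=\mathbf E\big[\max\{U_t(v,\rho),P_t(\rho)\}\big].$$
In particular, $U_t(v,\rho)\ge v$.

An *equilibrium* is a strategy profile with the following two properties. Every perfect Bayesian equilibrium has them.

- In round $t$, a holder of value $v$ accepts offers above $U_t(v,\rho_{t-1})$ and rejects offers below it. Ties are resolved arbitrarily.
- Almost surely, the offer $p$ of buyer $t$ maximizes
$$\Pr[p\text{ is accepted}\mid\rho_{t-1}]\cdot\big(U_t(v_t,g_t(\rho_{t-1},p))-p\big).$$

### Properties of the Market

Write $\alpha=1-1/e$, and let $H_t$ be the holder's value after round $t$.

**Theorem 5.** *For every number of buyers and every record as above, every equilibrium satisfies*
$$\mathbf E[H_n]\ \ge\ \mathbf E\big[\max\{v_0,\alpha v_1,\dots,\alpha v_n\}\big]\ \ge\ \alpha\,\mathbf E[\mathrm{OPT}].$$
*The constant $\alpha$ is best possible.*

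Let $Y_t=U_t(H_t,\rho_t)$ be the holder's continuation payoff. The main step is the following comparison.

**Lemma 6.** *For every round $t$ and every $u\ge0$,*
$$\mathbf E[\max\{Y_t,u\}]\ \ge\ \mathbf E[\max\{Y_{t-1},\alpha v_t,u\}].$$

*Proof.* Condition throughout on $\rho_{t-1}=\rho$. Let $R=U_t(H_{t-1},\rho)$ be the holder's reservation price, with distribution function $F$. Let $P$ be the offer. The pair $(v_t,P)$ is independent of all earlier events, and
$$Y_{t-1}=\mathbf E[\max\{R,P\}\mid R]\ \ge\ R.\tag{2}$$

Fix $v_t=x$ and an optimal offer $P=p$. Let $q\le F(p)$ be the probability that it is accepted, and let $y=U_t(x,g_t(\rho,p))$. The buyer's expected utility is $w=q(y-p)$. It is non-negative, since she could offer $0$.

Any offer $z<x$ would give her at least $(x-z)\Pr[R<z]$, because she can keep the item. So $F(z)\le w/(x-z)$ for almost all $z\in[0,x)$. Integrating, as in the analysis of first-price auctions [ST13], gives
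$$\int_0^{\alpha x}F(z)\,dz\ \le\ w\,\ln\frac1{1-\alpha}=w.\tag{3}$$

If the offer is rejected, then $Y_t=R\ge p$. If it is accepted, then $Y_t=y$ and $R\le p$. Hence, for our fixed $x$ and $p$,
$$\Delta:=\mathbf E\big[\max\{Y_t,u\}-\max\{R,p,u\}\big]=q\,\big(\max\{y,u\}-\max\{p,u\}\big).$$
We claim that
$$\Delta\ \ge\ \mathbf E\big[(\alpha x-\max\{R,u\})^+\big].\tag{4}$$
Since $w\ge0$, we have $q=0$ or $y\ge p$. Thus $\Delta\ge0$, which proves (4) for $u\ge\alpha x$. For $u<\alpha x$, use (3) and $q\le F(p)$:
$$\Delta\ \ge\ w-q\,(u-p)^+\ \ge\ \int_0^{\alpha x}F(z)\,dz-\int_0^uF(z)\,dz=\int_u^{\alpha x}F(z)\,dz.$$
The last integral equals the right-hand side of (4).

Averaging (4) over $(v_t,P)$ yields
$$\mathbf E[\max\{Y_t,u\}]\ \ge\ \mathbf E[\max\{R,P,u\}]+\mathbf E\big[(\alpha v_t-\max\{R,u\})^+\big].$$
By (2) and Jensen's inequality, the first term is at least $\mathbf E[\max\{Y_{t-1},u\}]$. Since $R\le Y_{t-1}$, the second is at least $\mathbf E[(\alpha v_t-\max\{Y_{t-1},u\})^+]$. These two bounds add up to $\mathbf E[\max\{Y_{t-1},\alpha v_t,u\}]$. $\square$

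*Proof of Theorem 5.* Let $u_t=\alpha\max_{s>t}v_s$, with $u_n=0$. It is independent of $(Y_{t-1},v_t,Y_t)$. Lemma 6 therefore gives
$$\mathbf E[\max\{Y_t,u_t\}]\ge\mathbf E[\max\{Y_{t-1},u_{t-1}\}].$$
Chaining these inequalities proves the bound, since $Y_n=H_n$ and $Y_0\ge v_0$.

For tightness we use the one-buyer instance of [DS24]. The buyer has value $1$. The seller's distribution function is $1/(e(1-z))$ on $[0,\alpha]$, and she accepts when indifferent. All offers in $[0,\alpha]$ are optimal, so offering $0$ is an equilibrium. Its welfare is $1/e+\mathbf E[v_0]=1/e+(1-2/e)=\alpha$, while $\mathrm{OPT}=1$. $\square$

We do not claim that an equilibrium exists for all distributions. If values have finite support and offers must be multiples of some $\eta>0$, the game is finite and has a sequential equilibrium [KW82]. The buyer can then deviate to the first multiple of $\eta$ above $z$. This gives (3) with $(x-\eta)^+$ in place of $x$, so the welfare bound holds up to an additive $\eta$.

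The privacy of rejected offers is needed, as Appendix C shows.

**Proposition 1.** *If rejected offers are public, there is an instance with two buyers and a perfect Bayesian equilibrium whose expected welfare is less than $0.62\,\mathbf E[\mathrm{OPT}]$.*

## 7 Conclusion and Open Problems

The barrier of $1/2$ in online two-sided markets disappears once buyers may resell and incentives are required only in equilibrium. Three questions remain.

First, does Theorem 1 extend to forward-looking agents? In a general matroid, a buyer and the holder she replaces can have different resale prospects, so one price need not give them the same threshold.

Second, what is the best ratio of threshold mechanisms for one item? It is at least $0.6325$ by Theorem 4. It is at most $0.7381$, the bound for a single fixed-price trade [CW23, LRW23]. We do not know whether many buyers are harder than one.

Third, does Theorem 5 extend to several identical items, where holders compete for the arriving buyer?

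## A Appendix: Dominant Strategies

*Proof of Theorem 3.* Fix a small $\varepsilon>0$. The seller has value $\varepsilon$. The value of buyer 1 has a positive density on $[0,1]$ and mean at least $1-\varepsilon$. Buyer 2 has value $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. Then $\mathbf E[\mathrm{OPT}]\ge1+(1-\varepsilon)^2$.

Suppose buyer 1 reports $v$. Let $x(v)$ be the probability that she buys, and let $\pi(v)$ be her expected payment. Neither depends on buyer 2, as the mechanism is online. By conditions 1 and 2, $\pi(v)\ge\varepsilon x(v)$.

If buyer 2 reports $b$, let $r_b(v)$ be the probability that buyer 1 buys and resells. Let $T_b(v)\ge v\,r_b(v)$ be her expected revenue. Her truthful utility is
$$u_b(v)=v\,x(v)-\pi(v)+T_b(v)-v\,r_b(v).$$

A second buyer of value $0$ pays nothing, by condition 3. So $T_0(v)=0$ for all $v$, and $r_0(v)=0$ for $v>0$. Then $0\le u_0(0)=-\pi(0)$, which forces $x(0)=0$. Hence $u_b(0)=0$ for both values of $b$.

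For fixed $b$, buyer 1 ends up with the item with probability $x(v)-r_b(v)$. Truthfulness gives the envelope formula [Mye81]:
$$u_b(1)=u_b(0)+\int_0^1\big(x(v)-r_b(v)\big)\,dv.$$
For $b=1/\varepsilon$ it follows that
$$-\int_0^1r_b(v)\,dv=u_b(1)-u_0(1)=T_b(1)-r_b(1)\ \ge\ 0.$$
So resale has probability zero.

If buyer 1 buys, the welfare is therefore at most $1$. If she does not, its conditional expectation is at most $\mathbf E[\max\{\varepsilon,v_2\}]\le1+\varepsilon$. The ratio is at most $(1+\varepsilon)/(1+(1-\varepsilon)^2)$, which tends to $1/2$. $\square$

## B Appendix: Few Resales

**Lemma 7.** *Let $\varepsilon\ge 0$. Suppose that for all $2\le l\le K$ and all $m\in[m_l,m_{l-1}]$,*
$$(m_{l-1}-m)(m-m_l)\ \le\ \varepsilon\,m_{l-1}\,m(1-m).\tag{5}$$
*Then the mechanism of Section 5 is $\gamma$-competitive for*
$$\gamma=\min\{(1-c)m_1,\ 1-c-\varepsilon,\ (1-c)(1-m_K)\}.$$

*Proof.* In round $t$ we have $a_l\Pr[\theta_t=z_l]=\bar a_l-\bar a_{l+1}$. Indeed, either $a_l=\bar a_l$, or both sides are zero. Summing over the thresholds $z_l,\dots,z_K$ gives
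$$\Pr[H_{t-1}\le\theta_t\le z_l]=\bar a_l-c\,a_1\ \ge\ a_l-c\,a_1.\tag{6}$$
Fix $z\ge0$ and let $m=\Pr[V\le z]$. We show that $\Pr[H_n>z]\ge\gamma(1-m)$. Integrating over $z$ then proves the lemma.

*Case 1: $z\ge z_1$.* In every round $a_1\ge m_1$. By (6), a buyer with value above $z$ gets the item with probability at least $(1-c)m_1$. Any holder with value above $z$, including the seller, keeps it to the end. So
$$\Pr[H_n>z]\ge(1-c)m_1\sum_{i=0}^n\Pr[v_i>z]\ge(1-c)m_1(1-m).$$

*Case 2: $z_l\le z<z_{l-1}$ for some $l\ge2$.* We first note that for $z_K\le y\le y'$,
$$\Pr[\text{some }v_i\in(y,y']]\ \le\ 1-\frac{\Pr[V\le y]}{\Pr[V\le y']}.\tag{7}$$
This follows by multiplying the inequalities $\Pr[v_i\notin(y,y']]\ge\Pr[v_i\le y]/\Pr[v_i\le y']$.

If $V>z\ge H_n$, then there is a last buyer $t$ with value above $z$, and $H_t\le z$. Condition on values $v_t,\dots,v_n$ for which $t$ is this last buyer. They are independent of $(H_{t-1},\theta_t)$.

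If $v_t>z_{l-1}$, then (6) for $l-1$ shows that $H_t\le z$ has probability at most $c$. If $v_t\in(z,z_{l-1}]$, then (6) for $l$ bounds this probability by $c+\Pr[z_l<H_{t-1}\le z]$. By (7), this is at most $c+(1-m_l/m)$.

Again by (7), some buyer has value in $(z,z_{l-1}]$ with probability at most $1-m/m_{l-1}$. Summing over $t$ and using (5),
$$\Pr[V>z\ge H_n]\le c(1-m)+\Big(1-\frac m{m_{l-1}}\Big)\Big(1-\frac{m_l}m\Big)\le(c+\varepsilon)(1-m).$$

*Case 3: $z<z_K$.* At level $z_K$ the product in the last display vanishes. So $\Pr[H_n>z]\ge\Pr[H_n>z_K]\ge(1-c)(1-m_K)$. $\square$

*Proof of Theorem 4.* For the first part, take $K=2$, $m_1=0.7$ and $m_2=0.3$, so $c=1/4$. Since $m(1-m)\le1/4$,
$$(0.7-m)(m-0.3)=m(1-m)-0.21\le0.16\,m(1-m).$$
Thus (5) holds with $\varepsilon=8/35$, and $\gamma=\min\{0.525,\ 3/4-8/35\}>0.52$.

For the second part, take $K=231$, $\delta=1/50$ and $m_l=1/\cosh^2(l\delta)$. Write $m_{l-1}=\cos^2a$ and $m_l=\cos^2b$ with $0<a<b<\pi/2$. Expanding both sides verifies the identity
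$$\sin^2(b-a)\,m(1-m)-(\cos^2a-m)(m-\cos^2b)=\big(m\cos(b-a)-\cos a\cos b\big)^2.$$
Moreover, with $x=(l-1)\delta$,
$$\sin(b-a)=\frac{\sinh(x+\delta)-\sinh x}{\cosh x\,\cosh(x+\delta)}\le\frac{\delta}{\cosh x}=\delta\sqrt{m_{l-1}}.$$
So (5) holds with $\varepsilon=\delta^2$.

We also have $1-m_1=\tanh^2\delta\le\delta^2$, and $m_K\le\delta^2$ because $\cosh4.62>50$. Finally, $c\le e^{-1-1/462}<0.3671$. Hence $\gamma\ge1-c-\delta^2>0.6325$. $\square$

## C Appendix: Public Offers

*Proof of Proposition 1.* The seller's value $s$ has distribution function $F(z)=1/(2(1-z))$ on $[0,1/2]$. Buyer 1 has value $1/3$. Buyer 2 has value $1$ with probability $2/3$, and $0$ otherwise. Consider the following strategies.

- Buyer 1 offers $0$.
- In round 1, the seller rejects every offer $p\le1/3$. She accepts an offer $p>1/3$ if and only if $s\le3p-1$.
- Buyer 2 offers $0$ if her value is $0$. If her value is $1$ and buyer 1 holds the item, she offers $1/3$. If her value is $1$ and the seller holds it, she offers $0$ after a rejected offer of $0$, and $1/2$ after a rejected positive offer.
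- In round 2, the holder accepts exactly the offers that are at least her value.

*Buyer 2.* Her offers are clearly optimal when her value is $0$ or buyer 1 holds the item. Suppose her value is $1$ and the seller has rejected $p$. If $p\le1/3$, the posterior is the prior, under which every offer in $[0,1/2]$ is optimal. If $1/3<p<1/2$, the posterior is the prior conditioned on $s>\sigma:=3p-1$. An offer $z\in[\sigma,1/2]$ then has utility proportional to $1/2-(1-z)F(\sigma)$, so $1/2$ is optimal. If $p\ge1/2$, rejection has probability zero, and we let her believe that $s=1/2$.

*The seller.* Rejecting a positive offer gives her $\frac23\cdot\frac12+\frac13s=(1+s)/3$. Rejecting the offer $0$ gives her $s$. Her strategy is therefore optimal.

*Buyer 1.* Holding the item is worth exactly $1/3$ to her, and only offers above $1/3$ are ever accepted. So offering $0$ is optimal.

In this equilibrium the item moves only when $s=0$. The expected welfare is
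$$\mathbf E[s]+\tfrac12\cdot\tfrac23=\tfrac56-\tfrac12\ln2<0.4868.$$
The expected optimum is
$$\tfrac23+\tfrac13\,\mathbf E[\max\{s,\tfrac13\}]=\tfrac56-\tfrac16\ln\tfrac43>0.7853.$$
The ratio is below $0.62$. $\square$
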